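# WHAT IS AN ORACLE TRAJECTORY WORTH? TRADING TARGET SAMPLES FOR EVALUATIONS IN GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GFlowNet can learn from trajectories of its target distribution or from evaluations of its reward. We ask *at what rate one resource can be exchanged for the other*. Suppose that the log-flows are within $\epsilon$ of a $d$-dimensional linear representation, and that the learner must reach trajectory KL divergence $\delta$ with $Q$ reward evaluations. Up to a factor $\log^2 d$, we show that $K=\epsilon^2d/(\delta\log^3Q)$ oracle trajectories are necessary and sufficient. The horizon $H$ does not appear. It returns when the learner must also pay for evaluating features: then $\Omega(\epsilon^2dH/(\delta\log^4Q))$ trajectories are necessary, even with two actions per state. We give a polynomial-time learner that uses $\widetilde O(dH/\delta)$ trajectories and needs no Bellman completeness. For flows represented up to a constant factor, the sample complexity is therefore $\widetilde\Theta(d/\delta)$ with unlimited computation and $\widetilde\Theta(dH/\delta)$ in polynomial time with black-box features.

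## 1 INTRODUCTION

A Generative Flow Network (GFlowNet) builds an object step by step on a directed acyclic graph (DAG), aiming to produce each object $x$ with probability proportional to a reward $R(x)$ (Bengio et al., 2021). Anonymous (2027) proposes the dimension $d$ of a linear representation of the log-flows as the measure of how hard this is. That paper gives a lower bound for learners that see oracle trajectories but no rewards. It gives upper bounds for a learner that sees rewards but no oracle trajectories.

With an exact representation the two resources are easy to compare, since $d$ well-chosen reward evaluations determine the target. With an approximate one they are not. Extrapolating from evaluations can magnify an error $\epsilon$ to about $\epsilon\sqrt d$, whereas regression on samples from the test distribution has squared error of order $\epsilon^2+d/K$ (Du et al., 2020; Lattimore et al., 2020). This leads to our question: *how many oracle trajectories does a GFlowNet still need when it may also make $Q$ evaluations?*

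The answer depends on whether the learner reads the whole feature map for free (*global*) or pays for each state at which it evaluates the features (*lazy*). Up to constants, the numbers of trajectories are as follows.

| Learner | Necessary | Sufficient |
|---|---|---|
| Global | $\dfrac{\epsilon^2d}{\delta\log^3Q}$ | $\dfrac{\epsilon^2d\,\log^2d}{\delta\log^3Q}$ |
| Lazy | $\dfrac{\epsilon^2dH}{\delta\log^4Q}$ | $\dfrac{dH\log(dL)}{\delta}$, in polynomial time |

Here $L$ bounds the parameter norms. The first row says that reward evaluations shrink the dimension seen by the oracle from $d$ to about $\epsilon^2d/\log^3Q$. The second shows that a factor $H$ can be a purely computational cost. A product $dH$ also occurs in the lower bound of Anonymous (2027), but there the terminal reward itself has order $dH/\log d$ free parameters.

Several earlier results are close. Lattimore et al. (2020) study evaluations alone, for uniform estimation and for maximization. Amortila et al. (2022) make reinforcement learning with linear values tractable using an expert who can be queried at chosen states. Our oracle is passive, and our representation may have constant error. Foster et al. (2024) prove horizon-free bounds for imitation. Rohatgi et al. (2025) find a computational barrier involving the horizon in the approximation factor of misspecified imitation. Our gap is in the sample size and needs no hardness assumption. Sinclair & Jerrum (1989) and Golowich et al. (2026) sample efficiently when good value estimates are supplied. Our lazy learner has to find such estimates.

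## 2 PRELIMINARIES

The letters $c,C$ denote positive absolute constants. Throughout, $d\ge3$, $H\ge2$, $L\ge1$ and $\epsilon,\delta\in(0,1]$.

### 2.1 DAG, flows, and representation

Let $\mathcal S_0\cup\dots\cup\mathcal S_H$ be a finite graded DAG with $\mathcal S_0=\{s_0\}$, $\mathcal S_H=\mathcal X$, and at most $a_{\max}$ children per state. A backward policy $\overleftarrow\pi$ and a reward $R>0$ define the flows and the target:
$$F^\star(x)=R(x),\qquad F^\star(s)=\sum_{s'}\overleftarrow\pi(s\mid s')F^\star(s'),\qquad P^\star(\tau)=\frac{R(x)}{Z}\prod_{h<H}\overleftarrow\pi(s_h\mid s_{h+1}).$$
Here $Z=F^\star(s_0)=\sum_xR(x)$. We also write $P^\star$ for the terminal law $R/Z$.

**Assumption 2.1 (Approximately linear log-flows).** *There are features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|_2\le1$, and unknown vectors with $\|\theta_h\|_2\le L$, such that*
$$|\log F^\star(s)-\phi(s)^\top\theta_h|\le\epsilon\qquad(s\in\mathcal S_h,\ 0\le h\le H).$$

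No other value function is assumed to be linear.

### 2.2 Learners with two resources

A $(K,Q)$-learner knows the DAG, $\overleftarrow\pi$, $d$, $L$ and $\epsilon$. It receives $K$ independent trajectories from $P^\star$ and makes at most $Q$ adaptive evaluations.

- A **global** learner is given $\phi$. An evaluation returns $R(x)$ at a chosen $x$.
- A **lazy** learner is not given $\phi$. An evaluation returns $R(x)$ or $\phi(s)$ at a chosen state.

The learner returns a sampler, which may make further evaluations. Let $\widehat P$ be its trajectory law, with the outcome of training held fixed. The learner *succeeds* if
$$D_{\rm KL}(\widehat P\,\|\,P^\star)\le\delta$$
and the sampler makes at most $Q$ evaluations per trajectory in expectation. An explicitly given forward policy is a sampler that makes none.

## 3 LOWER BOUNDS ON THE NUMBER OF ORACLE TRAJECTORIES

**Theorem 3.1.** *Let $Q\ge d/\delta$, $\log^3Q\le c\epsilon^2d$ and $\log Q\le cH$. Take the complete binary tree of depth $H$ and $L=6H\sqrt d$. Suppose a $(K,Q)$-learner succeeds with probability at least $1/2$ on every instance satisfying Assumption 2.1. Then*
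$$K\ge\frac{c\,\epsilon^2d}{\delta\log^3Q}\quad\text{if it is global},\qquad K\ge\frac{c\,\epsilon^2dH}{\delta\log^4Q}\quad\text{if it is lazy}.$$

Appendix A contains the proof. It uses the near-orthogonal features of Du et al. (2020) to hide many modes, each of which can be found only through an oracle trajectory.

The exponents arise as follows. A mode must be hidden among more than $Q$ candidates. To carry noticeable mass, its log-reward must exceed theirs by order $\log Q$. Representing this to accuracy $\epsilon$ takes order $\log^3Q/\epsilon^2$ coordinates. Against a lazy learner, those coordinates are occupied for only $O(\log Q)$ stages and can then be reused for other modes.

## 4 UPPER BOUNDS

The global learner works on $\mathcal X$ alone. Put $r=\log R$ and $\mathcal V=\{x\mapsto\phi(x)^\top v:v\in\mathbb R^d\}$. A *fit* is a function $f\in\mathcal V$ that minimizes $\sum_xe^{f(x)}$ subject to $|f-r|\le\epsilon$ at all evaluated points. Let $w$ be the pointwise maximum of the fits computed so far. The learner uses the oracle to locate regions where $w$ is much smaller than $r$. Its parameters are set in Appendix B.

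**Algorithm 1 (Global learner).**

1. Evaluate the initial design $\mathcal C_0$ of Lemma B.1 and compute a fit.
2. For each level $j$, from the largest down to $0$, set $U=\{2^j\Delta<r-w\le2^{j+1}\Delta\}$. Repeat the following round until $K_j$ oracle trajectories have been used at this level.
   - Draw trajectories and evaluate their rewards until $n_j$ of them end in $U$.
   - Turn these endpoints into a design by Lemma 4.4. Evaluate it and compute a new fit.
   - Delete from $U$ the points where now $r-w\le2^j\Delta$.
3. To sample, propose $x\propto e^{w(x)}$ and accept with probability $\min\{1,e^{r(x)-w(x)-\Delta}\}$. Complete the trajectory with $\overleftarrow\pi$.

The lazy learner uses a branching process, in the spirit of Aldous & Vazirani (1994). An integer $z$ and vectors $\vartheta=(\vartheta_1,\dots,\vartheta_{H-1})$ define candidate flows
$$F_\vartheta(s_0)=e^z,\qquad F_\vartheta(s)=e^{\phi(s)^\top\vartheta_h}\quad(s\in\mathcal S_h,\ 0<h<H),\qquad F_\vartheta(x)=R(x).$$
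The random tree $T(s)$ starts with one particle at $s$. Independently for each edge $s'\to s''$, each particle at $s'$ has a Poisson number of offspring at $s''$, with mean $\overleftarrow\pi(s'\mid s'')F_\vartheta(s'')/F_\vartheta(s')$. The tree *overflows* if it has more than $M$ particles, and we stop growing it at particle $M+1$. Summing over the generated particles $v$, located at states $s_v$, define the convex function
$$Y(\vartheta')=\sum_v\frac{F_{\vartheta'}(s_v)/F_{\vartheta'}(s)}{F_\vartheta(s_v)/F_\vartheta(s)}.\tag{1}$$

**Algorithm 2 (Lazy learner).** For integers $z\in[-L-1,L+2]$ in increasing order, run up to $I$ steps of the ellipsoid method, starting from the ball of radius $(L+1)\sqrt H$ about the origin. At a center $y$:

1. If $\|y_h\|_2>L+1$ for some $h$, cut with that constraint.
2. Otherwise round $y$ to the nearest $\vartheta$ with coordinates in $d^{-1/2}\mathbb Z$. Grow a fresh tree from every nonterminal state of every oracle trajectory.
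   - If some tree overflows, cut with its gradient $\nabla Y(y)$. If that gradient is zero, move to the next $z$.
   - If none overflows, accept $(z,\vartheta)$ and stop training.

To sample, put $M'=HM+1$, grow $T(s_0)$, and draw a uniform index from $\{1,\dots,M'\}$. If the tree has at most $M'$ particles and the index is that of a terminal particle, output its path. Otherwise try again.

### 4.1 Sample Complexity

**Theorem 4.1 (Global upper bound).** *Let $Q\ge(d/\delta)^C$. Under Assumption 2.1, Algorithm 1 is a global $(K,Q)$-learner that succeeds with probability at least $3/4$, with*
$$K\le\frac{C\,\epsilon^2d\,\log^2d}{\delta\log^3Q}.$$
*With the same budgets and probability, the learner can instead return a Markov forward policy whose KL divergence is at most $\epsilon^2/2+\delta$.*

Only the terminal stage of the assumption is used, and the norm bounds are not needed. Theorems 3.1 and 4.1 agree in $\epsilon$, $\delta$ and $Q$, and differ by a factor of order $\log^2d$.

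**Theorem 4.2 (Lazy upper bound).** *Under Assumption 2.1, give Algorithm 2*
$$K=\lceil CdH\log(dL)/\delta\rceil$$
*oracle trajectories. With probability at least $3/4$, it returns a sampler with $\widehat P\le P^\star/(1-\delta/2)$ pointwise, and hence with KL divergence at most $\delta$. The training time and the expected sampling time are polynomial in $d,H,L,a_{\max},1/\delta$, counting evaluations and real arithmetic at unit cost.*

To compare the two kinds of learner, take $\epsilon=1$, $a_{\max}=2$, $L=6H\sqrt d$ and $Q=(dH/\delta)^C$, within the range of Theorem 3.1. The optimal number of trajectories is then $\widetilde\Theta(d/\delta)$ for global learners and $\widetilde\Theta(dH/\delta)$ for lazy ones. Both have the same allowance of reward evaluations. They differ only in how much of the feature map they have time to inspect.

### 4.2 Proof Sketch

#### 4.2.1 Global proof: few simultaneous peaks

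Fix an integer $k\ge1$ and put
$$q=d^{2k}+1,\qquad \kappa_m=e^7\sqrt{1+d/(km)}.$$
A design of size $q$ limits error amplification to about $\sqrt{d/k}$ at every point (Barvinok, 2014). We need the smaller amplification $\sqrt{d/(km)}$ when $m$ points are considered together.

**Lemma 4.3 (Few peaks).** *Let $x_1,\dots,x_{2m}$ be independent draws from a law $\mu$ on $\mathcal X$. Let $\mathcal B_\mu$ be the event that some $g\in\mathcal V$ with $\mathbb E_\mu g^{2k}\le1$ has $|g(x_i)|>\kappa_m$ for at least $m$ indices. Then $\mu^{\otimes2m}(\mathcal B_\mu)\le e^{-11km}$.*

The case $m=1$ is the tensor-power argument used by Alon (2009) and Latała & Nayar (2020). The difficulty in applying the lemma is that the design must be built from $\mu$, while the oracle samples from an unknown law. We take $\mu$ to be a posterior predictive law. After enough observations, the next samples are nearly independent draws from it. This is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). The exponential tail in Lemma 4.3 absorbs the remaining dependence.

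**Lemma 4.4 (Halving design).** *Fix a law $W$ on $\mathcal X$ and integers $m,J\ge1$. There is a randomized map from $2mJ$ samples to sets $\mathcal C\subseteq\mathcal X$ of size at most $q$ with the following property. If the samples are independent draws from any law $\nu\le e^{kJ}W$, then with probability at least $1/2$,*
$$\nu(|g|>\kappa_m)\le\tfrac12\quad\text{for every }g\in\mathcal V\text{ with }\max_{\mathcal C}|g|\le1.\tag{2}$$

Algorithm 1 applies this lemma repeatedly to the part of the target that is still underestimated, as in boosting by filtering (Schapire, 1990).

#### 4.2.2 Lazy proof: oracle trajectories as spines

Seen from one of its terminal particles, $T(s_0)$ consists of a path with law $P^\star$ and ordinary trees attached along it. This is the spine decomposition of Lyons et al. (1995), and it holds for every candidate flow.

**Lemma 4.5 (Spine identity).** *One attempt of the sampler of Algorithm 2 outputs $\tau=(s_0,\dots,s_H)$ with probability*
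$$\frac{Z}{e^zM'}\,P^\star(\tau)\,\beta(\tau),\qquad \beta(\tau)=\Pr\Big(1+\sum_{h<H}|T(s_h)|\le M'\Big),$$
*where the trees $T(s_h)$ are independent and untruncated.*

Oracle trajectories thus test exactly the event that biases the sampler. A candidate that passes the test is good. A candidate that fails yields the function (1), which separates it from the true parameter with high probability.

## 5 CONCLUSION

For global learners, oracle trajectories and reward evaluations trade off along the curve $K\log^3Q\approx\epsilon^2d/\delta$. Learners that must compute their features pay a further factor of about $H$.

The results have three limitations. The global bounds differ by $\log^2d$, and Algorithm 1 is obtained through a minimax argument and is not efficient. The lazy bounds match up to logarithms for constant $\epsilon$, but we do not know whether a lazy learner can gain the factor $\epsilon^2$. Finally, we assume that rewards are observed without noise.

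## REFERENCES

D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

P. Amortila, N. Jiang, D. Madeka, and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. *NeurIPS*, 2022.

Anonymous. When are GFlowNets scalable? A regret analysis of sample efficiency. Submitted to *ICLR*, 2027.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

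D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

R. Latała and P. Nayar. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

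P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.

R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

## A LOWER BOUNDS

### A.1 Construction

Put $\gamma=8\delta$, and let $N=2^b$ be the smallest power of two with $N\ge10^6Q/\delta^2$. Then $b\le C\log Q$. Choose unit vectors $v_\sigma\in\mathbb R^{d_0}$, indexed by binary strings $\sigma$ of length at most $b$, such that
$$|\langle v_\sigma,v_{\sigma'}\rangle|\le\epsilon/\log(1+8N)\qquad(\sigma\ne\sigma').$$
By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d_0\le Cb^3/\epsilon^2$.

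Let $M$ be the largest power of two with $1+Md_0\le d$. In the global case let $B=1$. In the lazy case let $B$ be the largest power of two with $Bb\le H/2$. For small $c$, the hypotheses ensure that $M$ and $B$ exist and that $\log_2(BM)\le H/2$.

**Reward.** The first $\log_2(BM)$ actions choose a branch $(j,i)\in[B]\times[M]$. The last $Bb$ actions form $B$ consecutive windows of length $b$. Each branch has an independent uniform key $\xi_{j,i}\in\{0,1\}^b$. A leaf of branch $(j,i)$ *matches* if its actions in window $j$ spell $\xi_{j,i}$. Set
$$R(x)=1+\gamma N\,\mathbf 1\{x\text{ matches}\}.$$

**Flows.** Call a state of branch $(j,i)$ *active* if its last action lies in window $j$. If an active state $s\in\mathcal S_h$ has taken the actions $\sigma\in\{0,1\}^\ell$ in that window, then
$$\log F^\star(s)=(H-h)\log2+\log(1+\gamma2^\ell)\,\mathbf 1\{\sigma=\xi_{j,i}^{1:\ell}\}.$$
Before the window, $F^\star(s)=2^{H-h}(1+\gamma)$. After it, $F^\star(s)$ depends on the keys only through whether the window matched.

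**Features.** Define
$$\phi(s)=\tfrac1{\sqrt2}\Big(\tfrac{(H-h)\log2}{4H},\ e_i\otimes v_\sigma\Big)\ \text{ if $s$ is active},\qquad \phi(s)=\tfrac1{\sqrt2}\Big(\tfrac{\log F^\star(s)}{4H},\ 0\Big)\ \text{ otherwise}.$$
All active states of a stage $h$ share the same $j$ and $\ell$. Take
$$\theta_h=\sqrt2\Big(4H,\ \log(1+\gamma2^\ell)\sum_{i\le M}e_i\otimes v_{\xi_{j,i}^{1:\ell}}\Big),$$
with the second part zero if the stage has no active state. Since $0\le\log F^\star\le4H$, Assumption 2.1 holds with $L=6H\sqrt d$. When $B=1$, no state comes after its window, so $\phi$ does not depend on the keys.

### A.2 Proof of Theorem 3.1

Suppose $K\le BM/(1000\delta)$. We show that the success probability, averaged over the keys, is below $0.1$. This suffices because $M\ge c\epsilon^2d/\log^3Q$ and, in the lazy case, $B\ge cH/\log Q$.

A *test* asks whether a chosen string is the key of a chosen branch. In either model, each evaluation can be simulated by at most one test.

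With probability $1/(1+\gamma)$, an oracle trajectory ends at a uniform leaf. Otherwise it ends at a uniform matching leaf. Tell the learner which case occurred. Call a key *found* if a trajectory of the second kind reveals it or a test hits it.

Given the history, the unfound keys are independent and uniform on their untested strings. Each of the first $N/2$ tests therefore finds a new key with probability at most $2/N$. The expected number of keys found in training is at most $8\delta K+2Q/N\le BM/100$. So with probability at least $0.92$, at most $BM/8$ are found. In that case the set $A$ of leaves matching an unfound key has
$$P^\star(A)\ge\frac{7\delta}{1+8\delta}.$$

Put $Q'=\lceil40Q/\delta\rceil$. Let $\eta$ be the probability, over the sampler's own randomness, that it stops within $Q'$ evaluations and outputs a leaf of $A$. Counting the output as one more test gives $\mathbb E\eta\le2(Q'+1)/N\le10^{-4}\delta$. Hence $\eta\le\delta/40$ with probability at least $0.99$. If the sampler's expected cost is at most $Q$, Markov's inequality then gives $\widehat P(A)\le\eta+Q/Q'\le\delta/20$.

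On these events, the variational formula for KL, applied to $-5\cdot\mathbf 1_A$, yields
$$D_{\rm KL}(\widehat P\|P^\star)\ge-5\widehat P(A)-\log\big(1-(1-e^{-5})P^\star(A)\big)\ge-\frac\delta4+\log\frac{1+8\delta}{1+1.05\delta}.$$
The last logarithm is concave on $[0,1]$, vanishes at $0$, and exceeds $1.4$ at $1$. The divergence therefore exceeds $\delta$. □

## B ANALYSIS OF THE GLOBAL LEARNER

We use the fact that forms of degree $t$ in $d$ variables make up a space of dimension
$$\binom{d+t-1}{t}\le\min\big\{d^t,\ (e(1+d/t))^t\big\}.$$

### B.1 Designs

The following lemma is essentially the argument of Barvinok (2014).

**Lemma B.1.** *(a) For every law $\mu$ on $\mathcal X$ there is a set $\mathcal C(\mu)$ of size at most $q$ such that $\mathbb E_\mu g^{2k}\le\max_{\mathcal C(\mu)}g^{2k}$ for all $g\in\mathcal V$.*

*(b) There is a set $\mathcal C_0$ of size at most $q$ such that $\|g\|_\infty\le\sqrt{e(1+d/k)}\,\max_{\mathcal C_0}|g|$ for all $g\in\mathcal V$.*

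*Proof.* (a) By Carathéodory's theorem, some law on at most $q$ points has the same degree-$2k$ feature moments as $\mu$.

(b) For any $D$-dimensional space of functions on a finite set, there is a law $\mu$ with $\|p\|_\infty^2\le D\,\mathbb E_\mu p^2$ for every $p$ in the space (Kiefer & Wolfowitz, 1960). Apply this to the span of $\{g^k:g\in\mathcal V\}$, and then apply (a). □

### B.2 Proof of Lemma 4.3

The function $p_g(x_1,\dots,x_m)=\prod_ig(x_i)^k$ is a form of degree $km$ in the coefficients of $g$. All the functions $p_g$ therefore lie in one space of dimension $D\le(e(1+d/(km)))^{km}$.

Let $S$ be the sum of squares of an orthonormal basis of this space in $L^2(\mu^{\otimes m})$. Then $\mathbb ES\le D$. On the support of $\mu^{\otimes m}$, Cauchy–Schwarz gives
$$p_g^2\le S\cdot(\mathbb E_\mu g^{2k})^m\qquad\text{for all }g\in\mathcal V.$$
If $\mathbb E_\mu g^{2k}\le1$ and $|g|>\kappa_m$ at $m$ specified sample points, then $S>\kappa_m^{2km}$ at those points. This has probability at most $D\kappa_m^{-2km}\le e^{-13km}$. There are at most $4^m\le e^{2km}$ choices of the $m$ indices. □

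### B.3 Proof of Lemma 4.4

There are finitely many deterministic maps from samples to sets. By the minimax theorem, it suffices to achieve (2) with probability $1/2$ when $\nu$ is drawn from a known, finitely supported prior on laws bounded by $e^{kJ}W$.

Given $\nu$, let $x_1,x_2,\dots$ be independent draws from it. Let $h_t$ be the conditional entropy of $x_{t+1}$ given $x_{1:t}$. By exchangeability, $h_t$ is nonincreasing. Also
$$h_0-h_t\le I(x_1;\nu)\le\mathbb E\,D_{\rm KL}(\nu\|W)\le kJ.$$
So some $t\in\{0,2m,\dots,2m(J-1)\}$ satisfies $h_t-h_{t+2m}\le k$. Let $\mu$ be the law of $x_{t+1}$ given $x_{1:t}$, and output $\mathcal C(\mu)$.

Let $\Pi$ be the law of $x_{t+1:t+2m}$ given $x_{1:t}$. Each of its marginals is $\mu$, so
$$\mathbb E\,D_{\rm KL}(\Pi\|\mu^{\otimes2m})=\sum_{i=0}^{2m-1}(h_t-h_{t+i})\le2mk.$$
Data processing and Lemma 4.3 give $11km\cdot\Pi(\mathcal B_\mu)\le D_{\rm KL}(\Pi\|\mu^{\otimes2m})+\log2$. The block $x_{t+1:t+2m}$ therefore lies in $\mathcal B_\mu$ with probability at most $(2+\log2)/11<1/4$.

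Suppose (2) fails, and choose a witness $g$ as a function of $(\nu,x_{1:t})$. Lemma B.1(a) gives $\mathbb E_\mu g^{2k}\le1$. Each of the next $2m$ samples independently has $|g|>\kappa_m$ with probability above $1/2$. So $\mathcal B_\mu$ occurs with conditional probability at least $1/2$. Hence (2) fails with probability at most $1/2$. □

### B.4 Proof of Theorem 4.1

**Parameters.** Let $\lambda\ge\log(d/\delta)$. We show that $e^{C\lambda}$ evaluations suffice, so the theorem follows on taking $\lambda=(\log Q)/C$. Set
$$k=\lceil\lambda/\log d\rceil,\qquad\Delta=5e^7\lambda,\qquad m_\star=\frac{\epsilon^2d}{k\lambda^2}.$$
Then $k\le2\lambda$ and $q\le2e^{4\lambda}$. The levels are the integers $j\ge0$ with $4^j<m_\star$. For a large absolute constant $A$, put
$$m_j=\lceil m_\star4^{-j}\rceil,\quad J_j=\lceil A2^j\lambda/k\rceil,\quad n_j=2m_jJ_j,\quad\delta_j=\frac{\delta\,2^{-j/4}}{16},\quad K_j=\Big\lceil\frac{128\cdot2^{j/4}n_j}{\delta_j}\Big\rceil.$$
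Since $n_j\le8A\,2^{-j}m_\star\lambda/k$,
$$K=\sum_jK_j\le\frac{CA\,\epsilon^2d}{\delta k^2\lambda}\le\frac{CA\,\epsilon^2d\log^2d}{\delta\lambda^3}.\tag{3}$$
The middle expression is at most $CAe^\lambda$. There are at most $K+1$ fits, so training makes at most $K+(K+1)q\le e^{C\lambda}$ evaluations.

**Fits.** The function $f^\star=\phi^\top\theta_H$ is always feasible. Each fit thus has $\sum_xe^f\le eZ$, and so
$$\sum_xe^{w(x)}\le e(K+1)Z.\tag{4}$$
By Lemma B.1(b), any $f\in\mathcal V$ that is within $\epsilon$ of $r$ on $\mathcal C_0$ satisfies
$$\|r-f\|_\infty\le5+4\epsilon\sqrt{d/k}=5+4\lambda\sqrt{m_\star}.\tag{5}$$
In particular, fits exist by compactness. Also, $r-w\le2^j\Delta$ everywhere whenever $j\ge0$ and $4^j\ge m_\star$.

**One round.** Consider a round at level $j$ that starts with $p=P^\star(U)>\delta_j$. Let $W\propto e^w$ and $\nu=P^\star(\cdot\mid U)$. By (4),
$$\log\frac{\nu}{W}\le2^{j+1}\Delta+\log\frac{e(K+1)}{\delta_j}\le10e^7\,2^j\lambda+\log(CA)+2\lambda+j\le kJ_j$$
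once $A$ is large enough. The round applies Lemma 4.4 with $W$, $m_j$ and $J_j$.

For the new fit $f$, the function $g=(f^\star-f)/(2\epsilon)$ is bounded by $1$ on the design. When (2) holds, at least half of the mass of $U$ therefore satisfies
$$r-f\le\epsilon+2\epsilon\kappa_{m_j}\le1+2e^7(1+2^j\lambda)\le2^j\Delta.$$
So the round halves $p$ with conditional probability at least $1/2$.

**One level.** Consider the rounds that start within the budget $K_j$ and with mass $p_t>\delta_j$. For the analysis, let the last of them run to completion. Round $t$ uses $n_j/p_t$ trajectories in conditional expectation.

The quantity $1/\max\{p_t,\delta_j/2\}$ is nondecreasing and at most $2/\delta_j$. It grows by at least $1/p_t$ whenever the round halves the mass. Hence $\mathbb E\sum_t1/p_t\le4/\delta_j$, and these rounds use at most $4n_j/\delta_j$ trajectories in expectation.

If the level ends with $P^\star(U)>\delta_j$, these rounds used at least $K_j$ trajectories. By Markov's inequality, this has probability at most $2^{-j/4}/32$.

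**The sampler.** By downward induction on $j$, after level $j$ we have $r-w\le2^j\Delta$ outside the final sets $U$ of the levels $i\ge j$. Since $\sum_j2^{-j/4}<6.4$, with probability at least $0.8$ training ends with
$$P^\star(r>w+\Delta)\le0.4\delta.$$
The accepted point has law $P_1\propto R_1:=\min\{R,e^{w+\Delta}\}$, and $\sum_xR_1\ge(1-0.4\delta)Z$. Thus $\log(P_1/P^\star)\le0.6\delta$ pointwise. By (4), the expected number of proposals is at most $2e^{\Delta+1}(K+1)\le e^{C\lambda}$. Completing trajectories with $\overleftarrow\pi$ leaves the KL divergence unchanged.

**A Markov policy.** Evaluate $n$ independent points from $W\propto e^w$. Among the functions in $\mathcal V$ that are within $\epsilon$ of $r$ on these points and on $\mathcal C_0$, let $f$ minimize $\sum_xf(x)^2$. Put $E=\{|f-r|>\epsilon\}$.

By the KKT conditions and Carathéodory's theorem, such a minimizer is determined by at most $d$ of its constraints. Among $n+1$ points, at most $d$ can therefore violate the solution computed from the others. Exchangeability gives $\mathbb E\,W(E)\le d/(n+1)$, as in Calafiore & Campi (2005). By (4), some $n\le e^{C\lambda}$ ensures that $\sum_Ee^{w+\Delta}\le\delta Z/(10^3d)$ with probability at least $0.95$.

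Let $R_0=\min\{e^f,e^{w+\Delta}\}$, $u=\log(R_1/R_0)$, and $P_t\propto R_0^{1-t}R_1^t$. We have $|u|\le\epsilon$ off $E$, and $|u|\le9\sqrt d$ everywhere by (5). The normalizer of $P_t$ is at least $e^{-1}\sum_{\mathcal X\setminus E}R_1\ge Z/5$, so $P_t(E)\le\delta/(200d)$. Taylor's formula for the log-normalizer gives
$$D_{\rm KL}(P_0\|P_1)=\int_0^1(1-t)\operatorname{Var}_{P_t}(u)\,dt\le\frac{\epsilon^2}2+\frac\delta4.$$
Hence $D_{\rm KL}(P_0\|P^\star)\le\epsilon^2/2+\delta$. The learner knows $P_0$ explicitly. Combined with $\overleftarrow\pi$, it defines a Markov chain, whose forward transitions form the required policy. □

## C ANALYSIS OF THE LAZY LEARNER

### C.1 Proof of Lemma 4.5

Let $\mu_h$ be the Poisson mean on the edge $s_h\to s_{h+1}$. Let $N_h$ count the terminal particles of $T(s_h)$ whose path is $(s_h,\dots,s_H)$. We claim that for every nonnegative function $G$,
$$\mathbb E\big[N_h\,G(|T(s_h)|)\big]=\Big(\prod_{j=h}^{H-1}\mu_j\Big)\ \mathbb E\,G\Big(1+\sum_{j=h}^{H-1}|T(s_j)|\Big),\tag{6}$$
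where the trees on the right are independent.

For $h=H$, both sides equal $G(1)$. For $h<H$, recall that a Poisson variable $X$ with mean $\mu$ satisfies $\mathbb E[X\psi(X)]=\mu\,\mathbb E\psi(X+1)$. Apply this to the root's offspring at $s_{h+1}$. The left side of (6) becomes
$$\mu_h\,\mathbb E\big[N_{h+1}\,G(|T(s_h)|+|T(s_{h+1})|)\big],$$
with the two trees independent. Conditioning on $T(s_h)$ and applying backward induction proves (6).

Now take $h=0$ and $G(t)=\mathbf 1\{t\le M'\}/M'$. The product of the means telescopes to $ZP^\star(\tau)/e^z$. □

### C.2 Proof of Theorem 4.2

**Parameters.** Put $n=d(H-1)$. Every tested $\vartheta$ has $\|\vartheta_h\|_2\le L+2$, so the number of possible candidates $(z,\vartheta)$ is at most $\mathcal N=(2L+4)(2(L+2)\sqrt d+1)^n$. Set
$$I=\big\lceil2n(n+1)\log((L+1)\sqrt H)\big\rceil+1,\qquad M=\big\lceil8e^6(H+1)IKH\big\rceil.$$
For large $C$, the stated value of $K$ is at least $2\log(8\mathcal NI)/\delta$.

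**Some candidate is accepted.** Assumption 2.1 at the root shows that $z^\star=\lceil\log Z\rceil$ lies in the range searched. Suppose the algorithm reaches $z^\star$, and let $\theta=(\theta_1,\dots,\theta_{H-1})$. Then $F_\theta$ is within a factor $e$ of $F^\star$ at every state.

Consider a tree grown from $s\in\mathcal S_h$ under any candidate $\vartheta$. The expected number of particles that follow a given path from $s$ to $s'$ is $F_\vartheta(s')/F_\vartheta(s)$ times the product of $\overleftarrow\pi$ along the path. Truncation only removes terms from (1). Conditionally on the past, flow conservation therefore gives
$$\mathbb E\,Y(\theta)\le\sum_{j=h}^H\ \sum_{\text{paths }s\to s'\in\mathcal S_j}\Big(\prod\overleftarrow\pi\Big)\frac{F_\theta(s')}{F_\theta(s)}\le e^2(H+1).$$
At most $IKH$ trees are grown at $z^\star$. By Markov's inequality and a union bound, with probability at least $7/8$ all of them have $Y(\theta)\le e^{-4}M$. Assume this.

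Moving each block of the argument of $Y$ by at most $1$ in norm changes $Y$ by a factor of at most $e^2$. So $Y\le e^{-2}M$ on the unit ball about $\theta$. An overflowing tree has $Y(\vartheta)>M$, and hence $Y(y)>e^{-2}M$. By convexity, $\langle\nabla Y(y),\vartheta'-y\rangle<0$ for every $\vartheta'$ in that ball. The cut thus keeps the ball, and so do the norm cuts.

Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$, so $I$ cuts are impossible. The algorithm therefore accepts a candidate with $z\le z^\star$.

**Accepted candidates are good.** For a candidate, let $\alpha(\tau)$ be the probability that none of the independent trees $T(s_0),\dots,T(s_{H-1})$ overflows. Assign independent randomness in advance to every combination of candidate, step and oracle trajectory.

If $\mathbb E_{P^\star}\alpha<1-\delta/2$, the candidate passes on all $K$ trajectories at a given step with probability at most $e^{-\delta K/2}$. Take a union bound over the $\mathcal NI$ pairs of candidate and step. With probability at least $7/8$, any accepted candidate has $\mathbb E_{P^\star}\alpha\ge1-\delta/2$.

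**The sampler.** Since $M'=HM+1$, we have $\alpha\le\beta\le1$. Lemma 4.5 gives
$$\widehat P(\tau)=\frac{P^\star(\tau)\beta(\tau)}{\mathbb E_{P^\star}\beta}\le\frac{P^\star(\tau)}{1-\delta/2}.$$
As $e^z\le eZ$, each attempt succeeds with probability at least $1/(2eM')$. Training grows at most $(2L+4)IKH$ trees. Every tree, in training or in sampling, is stopped after at most $M'+1$ particles, and each particle needs at most $a_{\max}+1$ evaluations. All costs are therefore polynomial. □
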